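\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}

\title{Exactness of Linear Penalty Functions\\ without the Non-degeneracy Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By Dolgopolik's localization principle, a linear penalty function on a finite dimensional space is exact if and only if
it is locally exact at all optimal solutions and non-degenerate, that is, its global minimizers can be kept in a bounded
set as the penalty parameter grows. We strengthen this principle by showing that non-degeneracy need not be assumed on a
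large class of unbounded regions with nonconvex data. For piecewise polynomial problems we find all pairs of degrees of
the objective function and the penalty term for which non-degeneracy can be replaced by boundedness from below. The
largest such pair is $(3,3)$ in finite dimensions, $(2,2)$ in the presence of integer variables, and $(3,1)$ in every
infinite dimensional Banach space.
\end{abstract}

\section{Introduction}

Exact penalization goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. Its local theory, which rests on
error bounds and calmness, is well understood \cite{Burke, Dolgopolik}. The passage from local to global exactness is
described by the \textit{localization principle} of Dolgopolik (\cite{Dolgopolik}, Theorem~3.10; see also
\cite{DolgopolikUnified}). It states that in finite dimensions a penalty function is exact precisely when it is locally
exact at all globally optimal solutions and is non-degenerate. Non-degeneracy concerns the unknown global minimizers of a
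family of nonconvex functions. It cannot be omitted in general (\cite{Dolgopolik}, Example~2), and each test for it in
\cite{Dolgopolik} requires the feasible set or some sublevel set to be bounded.

Other approaches control the behaviour at infinity by different hypotheses. Zaslavski \cite{Zaslavski} uses the
Palais--Smale condition. Dolgopolik \cite{DolgopolikWellPosed} extends the localization principle to infinite
dimensional problems that are well-posed in a suitable sense. Jiao, Pham and Tuyen (\cite{JiaoPhamTuyen}, Theorem~4.1)
allow unbounded feasible sets in $\R^n$. They assume a constraint qualification at all optimal solutions, and that all
asymptotic critical values exceed the optimal value. The latter assumption fails already for the minimization of $x_1$
subject to $x_1 = 0$ in $\R^2$. For unbounded mixed-integer problems with linear constraints, exactness has been proved
for linear \cite{Feizollahi} and convex quadratic \cite{GuAhmedDey} objective functions, and for convex ones under
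boundedness or recession assumptions \cite{Bhardwaj}.

Our goal is to show that for many nonconvex problems no hypothesis of this kind is needed, and to locate the point at
which one becomes indispensable. We adopt the setting of \cite{Dolgopolik} and study the problem
$$
  \min f(x) \quad \text{subject to} \quad \varphi(x) = 0, \quad x \in A, \eqno (\mathcal{P})
$$
where $A$ is a subset of a real normed space $X$, $f \colon A \to \R \cup \{+\infty\}$, and
$\varphi \colon A \to [0, +\infty)$. The optimal value $f^*$ is assumed to be finite and attained. The penalty function
is
$$
  F_\lambda(x) = f(x) + \lambda \varphi(x), \quad \lambda \ge 0.
$$
It is \textit{exact} if $\inf_A F_\lambda = f^*$ for some $\lambda$. Equivalently, for all large $\lambda$ its global
minimizers on $A$ are the globally optimal solutions of $(\mathcal{P})$ (\cite{Dolgopolik}, Corollary~3.3). It is
\textit{exact at} an optimal solution $x^*$ if $x^*$ is a local minimizer of $F_\lambda$ on $A$ for some $\lambda$.

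Our general result, Theorem~\ref{ThMain}, contains the localization principle of \cite{Dolgopolik}, but requires
non-degeneracy only outside a finite union of unbounded sets that we call cells. If $A$ is a finite union of polyhedra
on which $f$ and $\varphi$ are polynomials of low degree, the assumption disappears altogether, and one obtains the
following statement.
\begin{itemize}
\item[(L)] \textit{$F_\lambda$ is exact if and only if it is exact at every globally optimal solution of
$(\mathcal{P})$ and $\inf_A F_\mu > -\infty$ for some $\mu \ge 0$.}
\end{itemize}
We determine the exact range of degrees in which (L) is valid for all such problems (Theorem~\ref{ThSharp}):
\begin{center}
\begin{tabular}{lcc}
\hline
setting & degree of $f$ & degree of $\varphi$ \\
\hline
finite dimensional spaces & $\le 3$ & $\le 3$ \\
mixed-integer variables, rational data & $\le 2$ & $\le 2$ \\
any infinite dimensional Banach space & $\le 3$ & $\le 1$ \\
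\hline
\end{tabular}
\end{center}
These results assume no convexity, coercivity, well-posedness or constraint qualification. The solution set may be
unbounded, and local exactness is not required to be uniform on it.

Section~\ref{SectPolynomials} contains the main tool, a theorem on systems of polynomials over unbounded polyhedra. In
Section~\ref{SectFiniteDim} we derive the improved localization principle, and apply it to piecewise polynomial problems
and to nonconvex problems with convex polynomial constraints. Arbitrary normed spaces call for a different method and
are treated in Section~\ref{SectNormed}. The counterexamples that complete the table are given in
Section~\ref{SectSharp}.

Section~\ref{SectPolynomials} builds on work on the Frank--Wolfe theorem \cite{FrankWolfe}. Attainment of a finite
infimum is known for one cubic polynomial on a polyhedron \cite{Andronov, Klatte}, for convex polynomial programs
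\cite{BelousovKlatte}, including mixed-integer ones \cite{BankMandel}, and for several classes of quadratic programs
\cite{LuoZhang, DelPiaSommerfeld}; see also \cite{Extension}. From this literature we borrow two devices: moving back
along an asymptotic direction (see also \cite{Auslender, BertsekasTseng}), and setting aside the convex constraints that
decrease along it. Attainment alone does not give exactness, for which one needs a bound on minimizers that is uniform
in $\lambda$. To our knowledge, Theorems~\ref{ThDomination}, \ref{ThMain}, \ref{ThPiecewise}, \ref{ThNormed} and
\ref{ThSharp} are new.

\section{Polynomials on Unbounded Polyhedra}
\label{SectPolynomials}

We prove here that, for certain systems of polynomials, any point of a sublevel set can be replaced by a point of a fixed
ball without increasing any member of the system.

We write $t^+ = \max\{t, 0\}$, denote by $\partial_e g$ the derivative of $g$ along a vector $e$, and by $B(0, R)$ the
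closed ball of radius $R$ about the origin. Inequalities between vectors are componentwise. The letter $C$ stands for
positive constants that may change from line to line. Two classical facts are used. First, a nonempty polyhedron is the
sum of a polytope and a finitely generated cone, and the generators can be chosen integer if the polyhedron is rational.
Second, by Hoffman's theorem \cite{Hoffman}, the distance to a nonempty polyhedron $\{x \mid \ell_i(x) \le 0\ \forall i\}$
does not exceed $C \sum_i \ell_i(x)^+$.

\subsection{Behaviour along Asymptotic Directions}

A cubic polynomial that is bounded below may initially decrease along a recession direction. The first lemma bounds the
length of this decrease.

\begin{lemma} \label{LemmaCubic}
Let $g$ be a polynomial of degree at most three that is bounded below on a nonempty polyhedron $P \subset \R^n$. Let $d$
be a recession direction of $P$ at which the cubic homogeneous part of $g$ vanishes, so that
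$$
  g(x + sd) = g(x) + s a(x) + s^2 b(x),
$$
where $\deg a \le 2$ and $b$ is affine. Then there exists $C > 0$ such that
$$
  b(x) \ge 0, \qquad a(x) + C (1 + \|x\|) b(x) \ge 0 \qquad \forall x \in P.
$$
\end{lemma}

\begin{proof}
For $x \in P$ the function $s \mapsto g(x + sd)$ is bounded below on $\R_+$. Hence $b(x) \ge 0$, and $a(x) \ge 0$ whenever
$b(x) = 0$. Let $\beta \ge 0$ be the minimum of $b$ on $P$, and let $P_0$ be the face on which it is attained. We claim
that
\begin{equation} \label{EqOnFace}
  a(x) \ge - C \beta (1 + \|x\|) \quad \forall x \in P_0.
\end{equation}
For $\beta = 0$ this has just been shown. Let $\beta > 0$. If $x \in P_0$ and $a(x) < 0$, the choice
$s = -a(x) / (2\beta)$ gives $a(x)^2 \le 4 \beta (g(x) - \inf_P g)$. Thus $a(x) \ge - C (1 + \|x\|)^{3/2}$ on $P_0$.
Consequently, the quadratic homogeneous part $a_2$ of $a$ is nonnegative on the recession cone of $P_0$. Write
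$x \in P_0$ as $v + r$, with $v$ in a fixed polytope and $r$ in this cone. Then
$$
  a(x) = a(v) + \langle \nabla a(v), r \rangle + a_2(r) \ge - C (1 + \|x\|),
$$
which proves (\ref{EqOnFace}).

Now let $x \in P$, and let $x'$ be its projection onto $P_0$. Then $\|x'\| \le C (1 + \|x\|)$, and
$\|x - x'\| \le C (b(x) - \beta)$ by Hoffman's theorem. Since $\nabla a$ is affine, (\ref{EqOnFace}) yields
$$
  a(x) \ge a(x') - C (1 + \|x\|) (b(x) - \beta) \ge - C (1 + \|x\|) b(x),
$$
as required.
\end{proof}

A polynomial $g$ on $\R^n$ is \textit{weakly convex} if $g + \rho \|\cdot\|^2$ is convex on $\R^n$ for some $\rho \ge 0$,
the norm being Euclidean. This class contains all polynomials of degree at most two and all convex polynomials. It is
closed under addition and under composition with affine maps.

\begin{lemma} \label{LemmaWeaklyConvex}
Let $g$ be a weakly convex polynomial. Suppose that $\|x_k\| \to \infty$, $x_k / \|x_k\| \to d$ and
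$\sup_k g(x_k) < +\infty$. Then $\partial_d g$ is affine, and the constant $\partial_d^2 g$ is nonpositive. If $g$ is
convex, then $\partial_d g$ is a nonpositive constant.
\end{lemma}

\begin{proof}
Let $h = g + \rho \|\cdot\|^2$ be convex. Fix $x$, and put $r_k = \|x_k - x\|$ and $d_k = (x_k - x) / r_k$, so that
$d_k \to d$. The polynomials
$$
  \pi_k(\theta) = r_k^{-2} \big( h(x + \theta r_k d_k) - h(x) - \theta r_k \partial_{d_k} h(x) \big)
$$
are convex, nonnegative and vanish at zero, and the numbers $\pi_k(1)$ are bounded. Hence the $\pi_k$ are uniformly
bounded on $[0, 1]$. Their degrees are bounded, and therefore so are their coefficients. The coefficient of $\theta^3$ is
$r_k \partial_{d_k}^3 h(x) / 6$, whence $\partial_d^3 h(x) = 0$. As $x$ is arbitrary,
$$
  h(x + sd) = h(x) + s a(x) + s^2 b(x)
$$
for some polynomials $a$ and $b$. Convexity gives $b \ge 0$, and letting $s \to \infty$ in
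$2 h(x + sd) \le h(2x) + h(2sd)$ gives $b(x) \le 2 b(0)$. Thus $b$ is constant. The matrix
$\nabla^2 h(x + sd) = \nabla^2 h(x) + s \nabla^2 a(x)$ is positive semidefinite for all $s \in \R$, so $a$ is affine.
Hence $\partial_d g$ is affine as well.

Put $s_k = \|x_k\|$ and $w_k = x_k - s_k d = o(s_k)$. Then
$$
  g(x_k) = g(w_k) + s_k \partial_d g(w_k) + \tfrac12 s_k^2 \, \partial_d^2 g,
$$
and $g(w_k) \ge - C (1 + \|w_k\|^2)$ by weak convexity. Dividing by $s_k^2$ we get $\partial_d^2 g \le 0$.

If $g$ is convex, then $\nabla^2 g(x)$ is positive semidefinite and $\langle \nabla^2 g(x) d, d \rangle \le 0$. Therefore
$\nabla^2 g(x) d = 0$ for all $x$, i.e. $\partial_d g$ is constant. This constant is nonpositive, because
$g(x_k) \ge g(0) + \langle \nabla g(0), x_k \rangle$.
\end{proof}

The assertion about convex polynomials is classical, cf.~\cite{BankMandel, BelousovKlatte}.

\subsection{Domination by Points of a Fixed Ball}

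For $0 \le p \le n$ denote $\Lambda_p = \Z^p \times \R^{n - p}$.

\begin{definition} \label{DefAdmissible}
Let $S = P \cap \Lambda_p$, where $P \subset \R^n$ is a polyhedron, and let
$$
  G = (g_1, \ldots, g_m, h_1^+, \ldots, h_l^+),
$$
where the $g_i$ are polynomials bounded below on $S$, and the $h_j$ are convex polynomials. We call $G$ an
\textit{admissible system} on $S$ in either of the following cases:
\begin{itemize}
\item[(C)] $p = 0$, and each $g_i$ is weakly convex or has degree at most three;
\item[(I)] $P$ and all the polynomials are rational, and each $g_i$ is weakly convex.
\end{itemize}
\end{definition}

\begin{theorem} \label{ThDomination}
Let $G$ be an admissible system on $S$, and let $c \in \R^{m + l}$. Then there exists $R > 0$ such that for every
$x \in S$ with $G(x) \le c$ one can find $y \in S \cap B(0, R)$ with $G(y) \le G(x)$.
\end{theorem}

\begin{proof}
\textit{Step 1: reduction to a product.} We may assume that $S \ne \emptyset$. Write $P$ as the sum of a polytope $K_0$
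and the cone generated by vectors $r_1, \ldots, r_N$, chosen integer in case (I). In case (C) put $K = K_0$ and
$\D = \R_+$. In case (I) put, as in \cite{Meyer},
$$
  K = \Big( K_0 + \sum_{\iota = 1}^N [0, 1] r_\iota \Big) \cap \Lambda_p, \qquad \D = \Z_+.
$$
In both cases $K$ is compact, and the linear map $(u, z) \mapsto u + \sum_\iota z_\iota r_\iota$ takes $K \times \D^N$
onto $S$. Composition with this map does not increase degrees, and preserves convexity, weak convexity and, in case (I),
rationality. Hence from now on $S = K \times \D^N$ and $x = (u, z)$. It suffices to prove the following claim.

\smallskip
\textit{If $G$ is bounded above on a sequence $\{x_k\} \subset S$, then, after passing to a subsequence, there is a
bounded sequence $\{y_k\} \subset S$ with $G(y_k) \le G(x_k)$.}
\smallskip

Indeed, if the theorem were false, the claim would fail for a sequence in which $x_k$ violates the assertion with $R = k$.
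We prove the claim by induction on $N$, for all systems simultaneously. If $\{x_k\}$ has a bounded subsequence, as it does
for $N = 0$, take $y_k = x_k$. Otherwise we may suppose that $\|x_k\| \to \infty$ and
$x_k / \|x_k\| \to d = (0, \delta)$, where $\delta \ge 0$ and $\delta \ne 0$. Let $I$ be the support of $\delta$.

\textit{Step 2: choice of a direction.} We find $e = (0, \eta)$, where $\eta \in \D^N$ has support $I$, such that for all
$x$ and $s$
\begin{align}
  h_j(x + se) &= h_j(x) + s \sigma_j, \qquad \sigma_j \le 0, \label{EqH} \\
  g_i(x + se) &= g_i(x) + s a_i(x) + s (s - \ell(x)) b_i(x). \label{EqG}
\end{align}
Here $\ell$ is affine, $a_i$ and $b_i$ are polynomials of degree at most two, and $\ell$, $a_i$, $b_i$ are nonnegative on
$S$.

In case (C) take $e = d$. Then (\ref{EqH}) follows from Lemma~\ref{LemmaWeaklyConvex}. If $g_i$ is weakly convex, the same
lemma and the boundedness of $g_i$ from below on the rays $x + \R_+ d$, $x \in S$, show that $\partial_d^2 g_i = 0$ and
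$\partial_d g_i \ge 0$ on $S$. So we can put $a_i = \partial_d g_i$ and $b_i = 0$. Each remaining $g_i$ is cubic, and its
cubic part vanishes at $d$, since the sequence $\{g_i(x_k)\}$ is bounded. Let $a$ and $b$ be the polynomials associated
with $g_i$ in Lemma~\ref{LemmaCubic}, and put $a_i = a + \ell b$, $b_i = b$, where
$\ell(x) = C (1 + \sum_\iota z_\iota)$. If $C$ is large enough, that lemma gives $a_i \ge 0$ and $b_i \ge 0$ on $S$ for all
such $i$.

In case (I) let $L$ be the space of all vectors $e = (0, \eta)$ such that
\begin{itemize}
\item the support of $\eta$ is contained in $I$;
\item every $\partial_e g_i$ is affine and every $\partial_e h_j$ is constant;
\item $\partial_e h_j = 0$ whenever $\partial_d h_j = 0$.
\end{itemize}
These are linear equations in $e$ with rational coefficients. By Lemma~\ref{LemmaWeaklyConvex} the vector $d$ belongs to
the cone
$$
  U = \{ e \in L \mid \eta_\iota > 0 \text{ for } \iota \in I, \
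  \partial_e h_j < 0 \text{ whenever } \partial_d h_j < 0 \},
$$
which is open in $L$. Consider the rational quadratic forms $q_i(e) = \partial_e^2 g_i$ on $L$. If $e \in U$ is integer
and $x \in S$, then $x + \Z_+ e \subset S$, and so $q_i(e) \ge 0$. By homogeneity and the density of rational points in
$L$ we have $q_i \ge 0$ on $U$. On the other hand, $q_i(d) \le 0$ by Lemma~\ref{LemmaWeaklyConvex}. Thus $d$ is a local
minimizer of $q_i$ on $L$, and therefore lies in the kernel of the corresponding bilinear form on $L$. The intersection of
these kernels is a rational subspace of $L$ that meets $U$. Hence it contains an integer vector $e \in U$. For this vector
(\ref{EqH}) holds, and (\ref{EqG}) holds with $\ell = b_i = 0$ and the rational affine function $a_i = \partial_e g_i$.
Again $a_i \ge 0$ on $S$, because $g_i$ is bounded below on $x + \Z_+ e$ for $x \in S$.

\textit{Step 3: moving back.} Let $s_k$ be the largest $s \in \D$ such that $x_k - se \in S$, and let
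$x_k' = x_k - s_k e$. The $z$-coordinates of $x_k$ with indices in $I$ tend to infinity, so $s_k \to \infty$. In case (C)
we have $s_k = \min_{\iota \in I} z_{k, \iota} / \delta_\iota$, whence $s_k / \|x_k\| \to 1$ and $x_k' = o(s_k)$. In case
(I) we have $\ell = 0$. Thus, in both cases,
\begin{equation} \label{EqLongStep}
  s_k \to +\infty, \qquad s_k - \ell(x_k') \to +\infty.
\end{equation}
By the maximality of $s_k$, for some $\iota \in I$ the coordinate $z_\iota$ of $x_k'$ equals zero in case (C), and is a
nonnegative integer less than $\eta_\iota$ in case (I). Passing to a subsequence, we may suppose that neither $\iota$ nor
the value $\zeta$ of this coordinate depends on $k$. Then all $x_k'$ lie in $S' = \{x \in S \mid z_\iota = \zeta\}$, which
is a copy of $K \times \D^{N - 1}$.

By (\ref{EqG}) and (\ref{EqLongStep}), for large $k$ one has
$$
  g_i(x_k) \ge g_i(x_k') + a_i(x_k') + b_i(x_k').
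$$
The three summands are bounded below, so each of them is also bounded above. Moreover, $h_j(x_k') = h_j(x_k)$ if
$\sigma_j = 0$. Let $G'$ be the system on $S'$ that consists of all $g_i$, $a_i$, $b_i$, and of those $h_j^+$ for which
$\sigma_j = 0$. It is of the same type, (C) or (I), as $G$, and it is bounded above on $\{x_k'\}$. By the induction
hypothesis, along a subsequence there are bounded $y_k' \in S'$ with $G'(y_k') \le G'(x_k')$.

\textit{Step 4: moving forward.} Choose $\tau \in \mathbb{N}$ such that $h_j(y_k') + \tau \sigma_j \le 0$ for all $k$ and
all $j$ with $\sigma_j < 0$. The sequence $y_k = y_k' + \tau e \in S$ is bounded, and $h_j^+(y_k) \le h_j^+(x_k)$ for every
$j$ by (\ref{EqH}). Finally, (\ref{EqG}) and (\ref{EqLongStep}) give, for all large $k$,
\begin{align*}
  g_i(y_k) &\le g_i(y_k') + \tau a_i(y_k') + \tau^2 b_i(y_k') \\
  &\le g_i(x_k') + \tau a_i(x_k') + \tau^2 b_i(x_k') \le g_i(x_k).
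\end{align*}
The claim is proved.
\end{proof}

\section{The Localization Principle in Finite Dimensions}
\label{SectFiniteDim}

In this section $X = \R^n$. We first prove the general result, and then describe two classes of problems for which it
removes the non-degeneracy assumption completely.

\subsection{Non-degeneracy Modulo a Set}

Following \cite{Dolgopolik}, call $F_\lambda$ \textit{non-degenerate} if there is a ball that contains a global minimizer
of $F_\lambda$ on $A$ for every sufficiently large $\lambda$. The result to be improved reads as follows.

\begin{theorem}[\cite{Dolgopolik}, Theorem~3.10] \label{ThKnown}
Let $A \subset \R^n$ be closed, and let $f$ and $\varphi$ be lower semicontinuous (l.s.c.) on $A$. Exactness of
$F_\lambda$ is equivalent to its non-degeneracy together with its exactness at all globally optimal solutions of
$(\mathcal{P})$.
\end{theorem}

\begin{definition}
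Let $E \subset \R^n$. The penalty function is \textit{non-degenerate modulo} $E$ if there exists $R > 0$ such that, for
all sufficiently large $\lambda$, the infimum of $F_\lambda$ over $A$ equals its infimum over $A \cap (E \cup B(0, R))$.
\end{definition}

This condition is void if $A \subset E$. More generally, put
$$
  W_\nu = \{x \in A \mid F_\nu(x) < f^*\}.
$$
The condition holds whenever $W_\nu \setminus E$ is bounded for some $\nu$: take a ball that contains this set and an
optimal solution.

\begin{definition}
A set $S = P \cap \Lambda_p$ is a \textit{cell} of the problem $(\mathcal{P})$ if there exist $\nu \ge 0$ and an
admissible system $G$ on $S$ such that
\begin{enumerate}
\item $G$ is bounded above on $S \cap W_\nu$;
\item if $x \in S \cap W_\nu$, $y \in S$ and $G(y) \le G(x)$, then $y \in A$, $F_\nu(y) \le F_\nu(x)$ and
$\varphi(y) \le \varphi(x)$.
\end{enumerate}
\end{definition}

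\begin{theorem} \label{ThMain}
Let $A \subset \R^n$ be closed, let $f$ and $\varphi$ be l.s.c. on $A$, and let $E$ be the union of a finite, possibly
empty, family of cells. Then $F_\lambda$ is non-degenerate if and only if it is non-degenerate modulo $E$. Consequently,
for $F_\lambda$ to be exact it is necessary and sufficient that
\begin{enumerate}
\item $F_\lambda$ be non-degenerate modulo $E$;
\item $F_\lambda$ be exact at all globally optimal solutions of $(\mathcal{P})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In view of Theorem~\ref{ThKnown}, only the first assertion needs a proof.

Necessity. A ball that contains global minimizers for all large $\lambda$ has the required property for any $E$.

Sufficiency. For each cell $S$ of the family, with its $\nu$ and $G$, apply Theorem~\ref{ThDomination} with an upper bound
$c$ of $G$ on $S \cap W_\nu$. Let $R$ exceed all the resulting radii, the radius from the definition of non-degeneracy
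modulo $E$, and the norm of an optimal solution $x^*$. Let $\lambda$ be large, and in particular larger than all the
numbers $\nu$.

Take $x \in A \cap E$. If $F_\lambda(x) \ge f^*$, then $F_\lambda(x^*) \le F_\lambda(x)$. Otherwise $x \in S \cap W_\nu$ for
one of the cells, and there is $y \in S \cap B(0, R)$ with $G(y) \le G(x)$. Then $y \in A$ and
$$
  F_\lambda(y) = F_\nu(y) + (\lambda - \nu) \varphi(y) \le F_\lambda(x).
$$
Thus the infimum of $F_\lambda$ over $A$ equals its infimum over the compact set $A \cap B(0, R)$, where it is attained by
lower semicontinuity. Since $R$ does not depend on $\lambda$, the penalty function is non-degenerate.
\end{proof}

\begin{remark}
The case $E = \emptyset$ is Theorem~\ref{ThKnown}. Where the test in \cite{Dolgopolik}, Theorem~3.17, asks for the set
$W_\nu$ to be bounded, on a cell only its image under $G$ has to be bounded.

The data on a cell need not be polynomial. Let $G$ be admissible on $S \subset A$, and let $H$ be a matrix, rational in
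case (I). Suppose that on $S$ both $F_\nu(x)$ and $\varphi(x)$ are functions of $(Hx, G(x))$ that are nondecreasing in the
second argument and arbitrary in the first. If $(Hx, G(x))$ is bounded on $S \cap W_\nu$, then $S$ is a cell. To see this,
append to $G$ the functions $(\gamma \pm (Hx)_i)^+$ with a large integer $\gamma$. For the enlarged system and
$x \in S \cap W_\nu$, the inequality $G(y) \le G(x)$ forces $Hy = Hx$.
\end{remark}

\subsection{Piecewise Polynomial Problems}

\begin{theorem} \label{ThPiecewise}
Let $A$ be the union of finitely many sets $S_i = P_i \cap \Lambda_p$, where the $P_i$ are polyhedra, and let $f$ and
$\varphi$ coincide on $S_i$ with polynomials $f_i$ and $\varphi_i$. Assume one of the following:
\begin{enumerate}
\item $p = 0$, and for each $i$ the polynomials $f_i$, $\varphi_i$ either both have degree at most three, or are both
weakly convex;
\item all $P_i$, $f_i$, $\varphi_i$ are rational, and all $f_i$, $\varphi_i$ are weakly convex (for instance, quadratic).
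\end{enumerate}
Then $F_\lambda$ is non-degenerate if and only if $\inf_A F_\mu > -\infty$ for some $\mu \ge 0$. In particular,
{\rm (L)} holds.
\end{theorem}

\begin{proof}
The sets $S_i$ are closed, so $A$ is closed and $f$, $\varphi$ are continuous on $A$. Non-degeneracy obviously implies
boundedness from below. Conversely, let $F_\mu$ be bounded below on $A$. Increasing $\mu$, we may take it to be an integer.
Then $G = (f_i + \mu \varphi_i, \varphi_i)$ is an admissible system on $S_i$. Its two components are bounded below on $S_i$,
and their sum equals $F_{\mu + 1}$ there. Hence $G$ is bounded on $S_i \cap W_{\mu + 1}$, and $S_i$ is a cell with
$\nu = \mu + 1$. Now apply Theorem~\ref{ThMain} with $E = A$.
\end{proof}

\subsection{Problems with Convex Polynomial Constraints}

Consider the problem
$$
  \min f(x) \quad \text{subject to} \quad h_j(x) \le 0, \quad 1 \le j \le l, \quad x \in A = P \cap \Lambda_p,
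$$
where $P$ is a polyhedron and the $h_j$ are convex polynomials of any degree. Affine equations are written as pairs of
inequalities. We use the $\ell_1$ penalty term $\varphi = \sum_j h_j^+$. Any other norm of $(h_1^+, \ldots, h_l^+)$ leads
to the same conclusions, since all norms on $\R^l$ are equivalent.

\begin{corollary} \label{CrlConvexConstraints}
Let $f$ be a polynomial. Suppose either that $p = 0$ and $f$ is weakly convex or of degree at most three, or that all the
data are rational and $f$ is weakly convex.
\begin{enumerate}
\item If $f$ is bounded below on $A$, then $F_\lambda$ is exact if and only if it is exact at all globally optimal
solutions.
\item If all $h_j$ are affine, then $F_\lambda$ is exact if and only if $\inf_A F_\mu > -\infty$ for some $\mu \ge 0$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. The system $G = (f, h_1^+, \ldots, h_l^+)$ is admissible on $A$. On $W_1$ one has $f < f^*$ and
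$h_j^+ \le f^* - \inf_A f$. Thus $A$ is a cell, and Theorem~\ref{ThMain} applies with $E = A$.

2. Splitting $P$ according to the signs of the $h_j$, we get (L) from Theorem~\ref{ThPiecewise}. It remains to check
exactness at an optimal solution $x^*$. Near $x^*$ the set $A$ coincides with the polyhedron $P'$ obtained from $P$ by
fixing the integer coordinates. By Hoffman's theorem, the feasible point $x' \in P'$ nearest to $x \in P'$ satisfies
$\|x - x'\| \le C \varphi(x)$. As $f$ is locally Lipschitz, $f(x) \ge f(x') - C \varphi(x) \ge f^* - C \varphi(x)$ for all
$x \in A$ close to $x^*$.
\end{proof}

The second assertion covers rational mixed-integer quadratic programs with an indefinite objective function and unbounded
integer variables. For linear and convex quadratic objective functions, exactness was proved in
\cite{Feizollahi, GuAhmedDey}. In the first assertion the boundedness of $f$ from below cannot be weakened to that of some
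$F_\mu$, as the next example shows.

\begin{example}
Let $A = \R^4$, with coordinates $(t, s, u, v)$. Put $\xi = u - (t + s)^2$ and $\eta = v - (t - s)^2$. We minimize the
quadratic function
$$
  f = \xi + \eta + \Big( 1 - \frac{u - v}{4} \Big)^2
$$
under the convex constraints $-\xi \le 0$, $-\eta \le 0$, $t = 0$. Clearly $F_1 \ge 0$. At feasible points
$u - v = \xi - \eta$, so $f \ge 1 + \xi / 2 + 3 \eta / 2 \ge 1$, and $f^* = 1$ is attained at the origin. In the smooth
global coordinates $(t, s, \xi, \eta)$ the penalty term is the $\ell_1$ distance to the feasible set. Hence $F_\lambda$ is
exact at every optimal solution. However, if $ts = 1$ and $\xi = \eta = 0$, then $F_\lambda = \lambda |t|$. Therefore
$\inf F_\lambda = 0$ for all $\lambda \ge 1$, and $F_\lambda$ is not exact.
\end{example}

\section{The Case of an Arbitrary Normed Space}
\label{SectNormed}

In a normed space, by a polyhedron we mean a set given by finitely many continuous affine inequalities, and all
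polynomials are assumed to be continuous. We say that $(\mathcal{P})$ is \textit{of type} $(\alpha, \beta)$ if $A$ is a
finite union of polyhedra, on each of which $f$ and $\varphi$ coincide with polynomials of degrees at most $\alpha$ and
$\beta$, respectively.

We treat problems of type $(3, 1)$ by minimizing over all but finitely many variables. The resulting marginal function is
not a polynomial, and the infimum defining it need not be attained. It does, however, inherit a one-sided form of the
cubic property, and this suffices.

\subsection{Functions with Nonpositive Fourth Differences}

For a convex set $Q$, let $\mathcal{K}(Q)$ be the class of all $w \colon Q \to \R$ whose restrictions
$\psi(s) = w(u + sv)$ to segments in $Q$ have nonpositive fourth divided differences:
\begin{equation} \label{EqFivePoint}
  \sum_{i = 0}^4 c_i \psi(s_i) \le 0, \qquad c_i = \prod_{j \ne i} \frac{1}{s_i - s_j}, \qquad s_0 < \dots < s_4.
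\end{equation}
This is higher order concavity in the sense of Popoviciu \cite{Popoviciu}. The sum vanishes for polynomials of degree at
most three. The coefficients $c_0, c_2, c_4$ are positive, and only the two coefficients $c_1, c_3$ are negative. Since a
line can be drawn through any two points, the class is stable under partial minimization.

\begin{lemma} \label{LemmaMarginal}
Let $T \colon X \to \R^m$ be affine, $P = T^{-1}(\R^m_+)$ and $Q = T(P)$. If $g \in \mathcal{K}(P)$ is bounded below, then
the function $w(u) = \inf\{g(x) \mid Tx = u\}$ belongs to $\mathcal{K}(Q)$.
\end{lemma}

\begin{proof}
Let $u(s) = u + sv \in Q$ for $s \in [s_0, s_4]$, and let $\varepsilon > 0$. Choose an affine map $x(\cdot)$ from $\R$ to
$X$ such that $T x(s_i) = u(s_i)$ and $g(x(s_i)) \le w(u(s_i)) + \varepsilon$ for $i = 1, 3$. Then $T x(s) = u(s)$ for all
$s$. Hence $x(s_i) \in P$ and $w(u(s_i)) \le g(x(s_i))$ for every $i$. Therefore
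$$
  \sum_i c_i w(u(s_i)) \le \sum_i c_i g(x(s_i)) + \varepsilon (|c_1| + |c_3|) \le \varepsilon (|c_1| + |c_3|).
$$
Let $\varepsilon \to 0$.
\end{proof}

We need three one-dimensional facts. The second is modelled on the observation that a cubic polynomial is convex between
any two of its local minimizers, cf.~\cite{AhmadiZhang}.

\begin{lemma} \label{LemmaOneDim}
Let $J$ be an interval and $\psi \in \mathcal{K}(J)$.
\begin{enumerate}
\item If $J = [0, 1]$ and $0 \le \psi \le \Gamma$, then $\psi(\theta) \ge \psi(0) - \kappa \Gamma \theta$ on $J$, where
$\kappa$ is an absolute constant.
\item If $0$ and $1$ are interior points of $J$, and at each of them $\psi$ is touched by an affine minorant, then
$\psi \le \max\{\psi(0), \psi(1)\}$ on $[0, 1]$.
\item If $J = [-r, +\infty)$ with $r > 0$, $\psi \ge 0$, $\psi(0) = 0$ and $\psi(s) = O(s)$ as $s \to +\infty$, then
$\psi = 0$ on $\R_+$.
\end{enumerate}
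\end{lemma}

\begin{proof}
1. Let $\pi$ be the polynomial of degree at most three that interpolates $\psi$ at $0, 1/2, 3/4, 1$. By Lagrange's formula
$|\pi'| \le \kappa \Gamma$ on $[0, 1]$, with an absolute constant $\kappa \ge 2$. For $0 < \theta < 1/2$, inequality
(\ref{EqFivePoint}) for $\psi - \pi$ with the nodes $0, \theta, 1/2, 3/4, 1$ gives
$\psi(\theta) \ge \pi(\theta) \ge \psi(0) - \kappa \Gamma \theta$. For $\theta \ge 1/2$ the assertion is trivial.

2. Subtract from $\psi$ the affine function that agrees with it at $0$ and $1$. The difference $\chi$ vanishes at these
points, and the two minorants show that $\chi \ge 0$ outside $[0, 1]$. Inequality (\ref{EqFivePoint}) with nodes
$s_0 < 0 < \theta < 1 < s_4$ gives $\chi(\theta) \le 0$.

3. For $0 < s < \sigma$, inequality (\ref{EqFivePoint}) with the nodes $-r, 0, s, \sigma, 2\sigma$ gives
$$
  \psi(s) \le \frac{|c_3|}{c_2} \psi(\sigma) = \frac{s (s + r) (2\sigma - s)}{\sigma^2 (\sigma + r)} \psi(\sigma).
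$$
The right-hand side tends to zero as $\sigma \to +\infty$.
\end{proof}

\subsection{Cubic Objective Functions and Piecewise Affine Penalty Terms}

\begin{theorem} \label{ThNormed}
Let $X$ be any real normed space, and let $(\mathcal{P})$ be of type $(3, 1)$. Then $F_\lambda$ is exact if and only if
$\inf_A F_\mu > -\infty$ for some $\mu \ge 0$. In particular, {\rm (L)} holds.
\end{theorem}

\begin{proof}
Necessity. This is immediate from the definition of exactness.

Sufficiency. Replacing $f$ by $F_\mu - \inf_A F_\mu$, we may suppose that $f \ge 0$ on $A$. Let $P \ne \emptyset$ be one of
the polyhedra that make up $A$. It is enough to find $\lambda$ such that $F_\lambda \ge f^*$ on $P$.

Write $P = T^{-1}(\R^m_+)$, where $T$ is affine and its last component coincides with $\varphi$ on $P$. This is possible
because $\varphi$ is affine and nonnegative on $P$. The set $Q = T(P) = T(X) \cap \R^m_+$ is a polyhedron. Put
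$$
  w(u) = \inf\{f(x) \mid Tx = u\}, \qquad t(u) = u_m, \qquad \ell(u) = u_1 + \dots + u_m.
$$
Then $w \ge 0$ on $Q$, $w \in \mathcal{K}(Q)$ by Lemma~\ref{LemmaMarginal}, and $w(u) \ge f^*$ whenever $u \in Q$ and
$t(u) = 0$. We have to show that $w + \lambda t \ge f^*$ on $Q$ for some $\lambda$.

The map $T$ has an affine right inverse on $T(X)$. Composing $f$ with it, we see that $w$ is majorized on $Q$ by a
polynomial, and so is bounded on bounded subsets of $Q$. Since $Q$ is a polyhedron, for each $u \in Q$ there is $r > 0$ such
that $u + r (v - u) / \|v - u\| \in Q$ for all $v \in Q \setminus \{u\}$. The first part of Lemma~\ref{LemmaOneDim} now
gives $w(v) \ge w(u) - C \|v - u\|$ for $v \in Q$ near $u$. Thus $w$ is l.s.c. on $Q$.

Suppose that $\inf_Q (w + kt) < f^*$ for every $k \in \mathbb{N}$. Choose $\varepsilon_k > 0$ so small that
$\inf_Q (w + kt + \varepsilon_k \ell) < f^*$. As $\ell$ is coercive on $Q$, this infimum is attained at some $u^k \in Q$,
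and
\begin{equation} \label{EqBelow}
  w(u^k) + k t(u^k) < f^*.
\end{equation}
In particular, $w(u^k) < f^*$ and $0 < t(u^k) \to 0$. By minimality, $w$ has an affine minorant on $Q$ that touches it at
$u^k$.

We claim that $\{u^k\}$ is bounded. If it is not, pass to a subsequence that lies in the relative interior of a single face
$Q'$ of $Q$ and satisfies $\|u^k\| \to \infty$ and $u^k / \|u^k\| \to d$. Then $t(d) = 0$ and $\ell(d) > 0$. Fix a term
$u^j$ of this subsequence. For large $k$ the segment $[u^j, u^k]$ extends within $Q'$ beyond both endpoints. By the second
part of Lemma~\ref{LemmaOneDim}, $w \le f^*$ on this segment. Letting $k \to \infty$ and using lower semicontinuity, we
find that the ray $u^j + \R_+ d$ lies in $Q'$ and that $w \le f^*$ on it. Also $u^j - rd \in Q'$ for some $r > 0$, since
$u^j$ is a relatively interior point. The function
$$
  \psi(s) = w(u^j + sd) - w(u^j) + \varepsilon_j \ell(d) s, \quad s \ge -r,
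$$
is nonnegative by the minimality of $u^j$, vanishes at zero and is $O(s)$. By the third part of Lemma~\ref{LemmaOneDim} it
vanishes on $\R_+$. But then $w(u^j + sd) \to -\infty$ as $s \to +\infty$, which is impossible. The claim follows.

Thus all $u^k$ lie in a polytope $Q_0 = \{u \in Q \mid \ell(u) \le R\}$, on which $0 \le w \le \Gamma$ for some $\Gamma$.
Let $t_0$ be the least positive value of $t$ at the vertices of $Q_0$, and let $k$ be so large that $t(u^k) < t_0$. Write
$u^k$ as a convex combination of vertices, and group together those at which $t$ vanishes. We obtain
$$
  u^k = (1 - \theta) u' + \theta u'', \qquad u', u'' \in Q_0, \quad t(u') = 0, \quad 0 < \theta \le t(u^k) / t_0.
$$
By the first part of Lemma~\ref{LemmaOneDim},
$$
  w(u^k) \ge w(u') - \kappa \Gamma \theta \ge f^* - \frac{\kappa \Gamma}{t_0} \, t(u^k).
$$
For $k > \kappa \Gamma / t_0$ this contradicts (\ref{EqBelow}).
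\end{proof}

\begin{remark}
The proof uses only that, on each piece $P$, the function $f$ belongs to $\mathcal{K}(P)$ and is bounded above on every
finite dimensional polytope contained in $P$. The theorem therefore remains true if one adds to $f$ terms such as
$\sqrt{a(x)}$ or $\ln(1 + a(x))$, where $a$ is affine and nonnegative on each piece.
\end{remark}

\section{Sharpness of the Bounds on the Degrees}
\label{SectSharp}

We now show that no entry of the table in the introduction can be increased. Call $(\mathcal{P})$ a \textit{rational
mixed-integer problem of type} $(\alpha, \beta)$ if $A$ is a finite union of sets $P_i \cap \Lambda_p$ with rational
polyhedra $P_i$, and on each of these sets $f$ and $\varphi$ coincide with rational polynomials of degrees at most $\alpha$
and $\beta$. In every example below $f$ is bounded below on $A$ and $F_\lambda$ is exact at all optimal solutions, but
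$F_\lambda$ is not exact.

\begin{example} \label{ExQuartic}
This is a variant of the classical example of non-attainment; cf. also \cite{JiaoPhamTuyen}, Example~4.1. Let
$\dim X \ge 2$, let $t$ and $s$ be linearly independent continuous linear functionals, and put $A = X$, $f = (1 - ts)^2$,
$\varphi = |t|$. The problem is of type $(4, 1)$, and $f^* = 1$. Local exactness follows from the inequality
$f \ge 1 - 2 |s| \varphi$. Taking $ts = 1$ and $t \to 0$, we get $\inf_A F_\lambda = 0$ for every $\lambda$.
\end{example}

\begin{example} \label{ExNormForm}
Consider the cubic form
$$
  N(y) = y_1^3 + 2 y_2^3 + 4 y_3^3 - 6 y_1 y_2 y_3,
$$
which, up to the order of the variables, is used in \cite{Bienstock} to produce irrational solutions and rays. By the
inequality of arithmetic and geometric means, $N \ge 0$ on $\R^3_+$, with equality exactly on the ray through
$v = (1, 2^{-1/3}, 4^{-1/3})$. This ray contains no nonzero integer point. On the other hand, by Dirichlet's approximation
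theorem there are integers $q_k \ge 1$ and points $z_k \in \Z^3$ with $q_k v - z_k \to 0$. Let
$$
  A = \{(z, y) \in \Z^3 \times \R^3_+ \mid y_1 \ge 1\}, \quad f(z, y) = N(y), \quad \varphi(z, y) = \|y - z\|_1.
$$
This is a rational mixed-integer problem of type $(3, 1)$. At feasible points $f$ takes positive integer values, so
$f^* = N(1, 0, 0) = 1$. Local exactness holds because $N$ is locally Lipschitz. However, $F_\lambda(z_k, q_k v) \to 0$ for
every $\lambda$.
\end{example}

\begin{example} \label{ExPenaltyTerm}
Let $A$ consist of pairs $(x, u)$ with $0 \le u \le 1$. Let $g \ge 0$ be a function on $A$ that has a zero with $u = 0$,
and whose infimum over the points with $u = 1$ equals zero but is not attained. Put
$$
  f(x, u) = -u, \qquad \varphi(x, u) = u (1 - u) + g(x, u).
$$
Feasible points exist and all have $u = 0$, so $f^* = 0$. Since $F_2 \ge 0$ for $u \le 1/2$, the penalty function is exact
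at every optimal solution. Nevertheless, $\inf_A F_\lambda = -1$ for all $\lambda$. We use three choices of $g$.
\begin{itemize}
\item[(a)] Let $A = \R^2 \times [0, 1]$ and $g(t, s, u) = (ts - u)^2 + t^2$. The problem is of type $(1, 4)$.

\item[(b)] Let $A = \{(z, y, u) \in \Z^3 \times \R^3_+ \times [0, 1] \mid y_1 \ge u\}$ and $g = N(y) + \|y - z\|_2^2$. The
required properties of $g$ follow from Example~\ref{ExNormForm}. This is a rational mixed-integer problem of type
$(1, 3)$.

\item[(c)] Let $X$ be an infinite dimensional Banach space, identified with $Y \times \R$ for a closed hyperplane $Y$.
Choose linearly independent functionals $y_k^* \in Y^*$ of norm one, and define $T \colon Y \to \ell_2$ by
$Ty = \{2^{-k} y_k^*(y)\}$. The operator $T$ is compact and has infinite rank, so its range is not closed. Take $b$ in the
closure of the range but not in the range, and put $A = Y \times [0, 1]$, $g(y, u) = \|Ty - ub\|^2$. The problem is of type
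$(1, 2)$.
\end{itemize}
\end{example}

\begin{theorem} \label{ThSharp}
Let $\alpha, \beta \ge 1$ be integers. Statement {\rm (L)} holds
\begin{enumerate}
\item for all finite dimensional problems of type $(\alpha, \beta)$ if and only if $\alpha \le 3$ and $\beta \le 3$;
\item for all rational mixed-integer problems of type $(\alpha, \beta)$ if and only if $\alpha \le 2$ and $\beta \le 2$;
\item for all problems of type $(\alpha, \beta)$ in a given infinite dimensional Banach space if and only if
$\alpha \le 3$ and $\beta = 1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity. For the first assertion use Examples~\ref{ExQuartic} and \ref{ExPenaltyTerm}(a), for the second
Examples~\ref{ExNormForm} and \ref{ExPenaltyTerm}(b), and for the third Examples~\ref{ExQuartic} and
\ref{ExPenaltyTerm}(c).

Sufficiency. The first two assertions follow from Theorem~\ref{ThPiecewise}, and the third from Theorem~\ref{ThNormed}.
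\end{proof}

\end{document}
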